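# CORRELATED ROUNDING FOR OPTIMAL EXPERT-DATA ALLOCATION WITH CONFLICTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Allocating examples to $k$ experts under a matroid budget, with monotone submodular coverage and a cut reward for separating conflicts, is a non-monotone $k$-submodular problem. General algorithms for that class attain $0.48$, and value-oracle barriers keep them below $1-1/e$. We determine the approximation threshold of the allocation problem when the conflict graph is explicit and coverage can be evaluated on all sets of example–expert pairs. For every $k\ge2$ and $\tau>0$, a randomized polynomial-time algorithm attains $1-1/e-\tau$. Exceeding $1-1/e$ is NP-hard even without conflicts. The main tool is a correlation-gap inequality for arbitrarily dependent rounding probabilities, with a hypothesis that is checked one coordinate at a time. It allows a submodular oracle to be combined with semidefinite rounding. When conflicts cost $r$ times the per-edge selection reward and $k\ge r$, the same tool gives a coefficient $\Omega(\sqrt{\log r/r})$. This order is optimal under the Unique Games Conjecture.

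## 1 INTRODUCTION

A training set divided among experts should give each expert broad coverage and keep incompatible examples apart. Anonymous (2026) models this task by a sum of submodular coverage functions and graph cuts, with a matroid on the selected examples. That paper shows that the objective is $k$-submodular. Its general algorithms then give coefficients between about $0.4218$ and $0.4366$.

The general matroid coefficient has since reached $0.48$ (Wang et al., 2026). This route has a ceiling. With polynomially many value queries, no algorithm for all $k$-submodular functions exceeds $1/2$ at $k=2$ (Ward and Živný, 2016), or $k/(2k-1)\le3/5$ at $k\ge3$ (Chen, 2026). Coverage alone admits $1-1/e\approx0.632$. We ask how much of this gap is caused by the conflicts.

We show that conflicts cause no loss in the approximation coefficient. For every $k\ge2$ and every matroid, the allocation objective admits $1-1/e-\tau$ (Theorem 2.1). The algorithm reads the graph and queries coverage separately. The result therefore concerns this family of objectives, and it does not extend to arbitrary $k$-submodular oracles.

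The two terms call for opposite rounding methods. Coverage is safe under independent choices, whereas a large cut between two experts needs correlated choices. Theorem 2.3 bounds the coverage lost to arbitrary correlation using only the law of each coordinate. It also applies to stronger conflict penalties, which make the objective $r$-wise monotone. There it improves the $\Theta(1/\sqrt r)$ guarantees of Anonymous (2026) by a factor of order $\sqrt{\log r}$ (Theorem 2.2).

**Related work.** Table 1 compares the guarantees that apply to the allocation objective. For cuts alone, pipage rounding gives $1/2$ under size or matroid constraints (Ageev and Sviridenko, 2004; Makarychev et al., 2025). Sviridenko et al. (2017) optimize a submodular function plus a linear one. Using a cut relaxation as that linear term and then rounding independently can lose half of each edge.

Table 1: Guarantees for the objectives in (1), omitting accuracy losses. The earlier methods apply to larger classes of value oracles.

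| Method | Objective / constraint | Guarantee |
|---|---|---|
| Anonymous (2026) | $f_2$ / matroid | about $0.4218$ to $0.4366$ |
| Wang et al. (2026) | $f_2$ / matroid | $0.48$ |
| Chen et al. (2026) | $f_2$ / cardinality | $1/2$ |
| Theorem 2.1, $k\ge2$ | $f_2$ / matroid | $1-1/e$, optimal |
| Anonymous (2026), $k\ge r$ | $f_r$ / matroid | $\Theta(1/\sqrt r)$ |
| Theorem 2.2, $k\ge r$ | $f_r$ / matroid | $\Theta(\sqrt{\log r/r})$, optimal order under UGC |

Our inequality extends the $1-1/e$ correlation gap of Călinescu et al. (2007); see also Agrawal et al. (2010). We use their exponential clocks and affine upper bounds. Measured continuous greedy exploits the fact that probability $1-e^{-y}$ can replace $y$ (Feldman et al., 2011). Optimizing through sampled linear comparisons follows Zhang et al. (2022) and Pedramfar and Aggarwal (2024), and Aggarwal (2026) applies that approach to $k$-submodular functions.

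Our label rules build on hyperplane rounding (Goemans and Williamson, 1995), its randomized variants (Feige and Langberg, 2006), and Gaussian thresholding (Karger et al., 1998). The hardness for large $r$ applies the reduction of Khot et al. (2007) with a bound of Dinur et al. (2009).

**Technical overview.** Coordinate-specific priorities give a random affine upper bound on coverage that is compatible with any dependence in the rounding. Online gradient ascent optimizes these bounds together with a relaxation of the graph term. We then move probability between the labels of each element while preserving its total mass, so matroid rounding remains lossless. With two experts, a hyperplane directs the movable mass. With three or more, water filling suffices.

## 2 Problem formulation and main results

Let $V$ have $n$ elements and put $N=V\times[k]$. We identify a labeling $s\in\{0,\dots,k\}^V$ with the set $\{(v,s_v):s_v\ne0\}\subseteq N$, and write $S_j=\{v:s_v=j\}$. A labeling is feasible if $\bigcup_jS_j$ is independent in a matroid, given by an independence oracle.

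The coverage function $g:2^N\to\mathbb R_{\ge0}$ is monotone and submodular, with $g(\varnothing)=0$. Its value oracle accepts every subset of $N$. The conflict graph has explicit weights $w_{uv}\ge0$ on unordered pairs of distinct elements. For an integer $2\le r\le k$, define

$$
f_r=g+K_r,\qquad K_r(s)=\sum_{\{u,v\}}w_{uv}\left(\frac{\mathbf 1[s_u\ne0]+\mathbf 1[s_v\ne0]}{r}-\mathbf 1[s_u=s_v\ne0]\right).\tag{1}
$$

Let $\mathrm{OPT}$ be the largest feasible value.

We have $K_2(s)=\frac12\sum_j\mathrm{cut}_w(S_j)$. Thus objective (3) of Anonymous (2026) is $f_2$ with $g=\sum_jC_j$, after absorbing its parameter $\eta$ into $w$. In general, label $j$ at an inactive element $v$ has graph marginal $\frac1r\sum_uw_{uv}-\sum_{u\in S_j}w_{uv}$. These marginals decrease as the labeling grows, and any $r$ of them have nonnegative sum. Hence $f_r$ is orthant submodular and $r$-wise monotone.

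**Theorem 2.1 (Optimal allocation).** *For every $k\ge2$, every matroid and every $\tau>0$, a randomized algorithm returns a feasible labeling $Y$ with*
$$\mathbb Ef_2(Y)\ge(1-1/e-\tau)\,\mathrm{OPT}.$$
*Its running time and query counts are polynomial in $k$, $1/\tau$ and the input size.*

The coefficient is optimal for each $k$. Setting $w=0$ and giving coverage to only one expert recovers maximum coverage, for which $1-1/e+\tau$ is NP-hard (Feige, 1998).

**Theorem 2.2 (Stronger penalties).** *Let $k\ge r\ge2$. Let $t_r>0$ solve $\Pr(\mathcal N>t_r)=3t_r/\sqrt r$ for a standard normal $\mathcal N$. Under any matroid, a randomized polynomial-time algorithm attains coefficient $\alpha_r-\tau$ for $f_r$, where*
$$\alpha_r=\frac{3t_r}{5\sqrt r}=\Big(\frac35+o(1)\Big)\sqrt{\frac{\ln r}{r}}\qquad(r\to\infty).$$
*Assuming the Unique Games Conjecture (UGC), for fixed $k\ge r$ it is NP-hard to attain $5\sqrt{(\lceil\ln r\rceil+2)/r}$ whenever this number is below one. The hardness holds for linear $g$ and no support constraint.*

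**The retention condition.** Both algorithms use a statement about an arbitrary finite ground set $N$. Let $G(x)$ be the expected value of $g$ when each $i$ is included independently with probability $x_i$. Let $g^+(y)$ be the maximum of $\mathbb Eg(S)$ over random sets with marginals $y$.

For $0<\alpha\le1$, a finitely supported random vector $X\in[0,1)^N$ is *$\alpha$-retaining at $y$* if

$$\mathbb E\big[1-(1-X_i)^{1/y_i}\big]\ge\alpha\qquad\text{whenever }y_i>0.\tag{2}$$

The dependence between coordinates is unrestricted.

**Theorem 2.3 (Correlated transfer).** *Let $g$ be normalized, monotone and submodular.*

*(a) If $X$ is $\alpha$-retaining at $y$, then $\mathbb EG(X)\ge\alpha g^+(y)$.*

*(b) Let $P\subseteq[0,1]^D$ be compact and convex, and let $y(\xi)\in[0,1]^N$ be a fixed block of coordinates of $\xi\in P$. Let $L$ be linear and let $K$ be any set function. Suppose each $\xi\in P$ comes with a vector $X$, with known coordinate laws and $\alpha$-retaining at $y(\xi)$, and a procedure that samples a set $Y$ satisfying*
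$$\mathbb Eg(Y)\ge\mathbb EG(X),\qquad\mathbb EK(Y)\ge L(\xi).$$
*Put $B=\max_ig(\{i\})+\|\nabla L\|_\infty$. Using $I$ projections onto $P$ and $O(I|N|)$ value queries, Algorithm 1 returns $Y$ with*
$$\mathbb E[g(Y)+K(Y)]\ge\max_{\xi\in P}\big\{\alpha g^+(y(\xi))+L(\xi)\big\}-\frac{BD}{\sqrt I}.$$

Part (a) is exact for every coordinate law at $y_i=1/m$, with $m$ an integer. Take $N=[m]$, $g(S)=\min\{1,|S|\}$ and $X_1=\dots=X_m$. Then $g^+(y)=1$, and $\mathbb EG(X)$ equals the left side of (2).

Section 3 proves Theorem 2.3. Sections 4–6 prove the two algorithmic guarantees, and Appendix B proves the hardness in Theorem 2.2.

## 3 Affine comparisons for correlated rounding

Write $g(i\mid A)=g(A\cup\{i\})-g(A)$, and define
$$\ell_A(y)=g(A)+\sum_iy_i\,g(i\mid A).$$
Monotonicity and submodularity give $g(S)\le\ell_A(\mathbf 1_S)$. Averaging over $S$ shows that $g^+\le\ell_A$ for every $A$. We construct a random $A$ for which the rounding pays for $\alpha\ell_A(y)$.

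Let $X$ be $\alpha$-retaining at $y$. For $y_i>0$ and $t\ge0$, put

$$T_i=\frac{-\ln(1-X_i)}{y_i},\qquad\pi_i(t)=\Pr(T_i>t),\qquad\lambda_i(t)=\mathbb E\big(1-e^{t-T_i}\big)_+.$$

Draw independent exponential clocks $\kappa_i$ with rates $y_i$, independently of $X$. Give $i$ the priority $\Lambda_i=\lambda_i(\kappa_i)$, and let $A_\lambda=\{i:\Lambda_i>\lambda\}$. Coordinates with $y_i=0$ belong to no $A_\lambda$. These sets depend on $X$ only through its coordinate laws.

**Lemma 3.1 (Priority comparison).** *If $\lambda$ is uniform on $[0,\alpha]$ and independent of the clocks, then*
$$\alpha\,\mathbb E\,\ell_{A_\lambda}(y)\le\mathbb EG(X).$$

*Proof.* Discard coordinates with $y_i=0$. This preserves the left side and cannot increase the right side.

Let $\bar T_i$ be the largest value of $T_i$. Condition (2) says that $\lambda_i(0)\ge\alpha$. The function $\lambda_i$ is continuous, and outside finitely many points it satisfies
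$$-\lambda_i'(t)=\mathbb E\big[e^{t-T_i}\mathbf 1[T_i>t]\big]=\pi_i(t)-\lambda_i(t).$$
It therefore decreases strictly to zero on $[0,\bar T_i]$. Both $\lambda_i$ and $\pi_i$ vanish afterwards. In particular, positive priorities are almost surely distinct. Put $m_i=g(i\mid A_{\Lambda_i})\ge0$.

Conditional on $X$, the set $R=\{i:\kappa_i<T_i\}$ contains each $i$ independently with probability $X_i$. Its members have positive priorities. Inserting them in decreasing priority order gives $g(R)\ge\sum_{i\in R}m_i$ by submodularity. The numbers $m_i$ depend only on the clocks, so averaging over $X$ gives

$$\mathbb EG(X)\ge\sum_i\mathbb E[\pi_i(\kappa_i)m_i].\tag{3}$$

Telescoping gives $g(A_\lambda)=\sum_{i:\Lambda_i>\lambda}m_i$. Hence

$$\int_0^\alpha\mathbb Eg(A_\lambda)\,d\lambda\le\sum_i\mathbb E[\Lambda_im_i].\tag{4}$$

Finally, let $M_i(\lambda)=\mathbb Eg(i\mid A_\lambda\setminus\{i\})\ge0$. Independence of the clocks gives
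$$\mathbb Eg(i\mid A_\lambda)=\Pr(\Lambda_i\le\lambda)M_i(\lambda),\qquad\mathbb E[m_i\mid\kappa_i=t]=M_i(\lambda_i(t)).$$
For $t<\bar T_i$ we have $\Pr(\Lambda_i\le\lambda_i(t))=e^{-y_it}$. Extend the following integral to $[0,\lambda_i(0)]$ and substitute $\lambda=\lambda_i(t)$:

$$
\begin{aligned}
y_i\int_0^\alpha\mathbb Eg(i\mid A_\lambda)\,d\lambda
&\le\int_0^{\bar T_i}y_ie^{-y_it}\big(\pi_i(t)-\lambda_i(t)\big)M_i(\lambda_i(t))\,dt\\
&=\mathbb E\big[(\pi_i(\kappa_i)-\Lambda_i)m_i\big].
\end{aligned}\tag{5}
$$

Sum (5) over $i$, add (4), and apply (3). □

**Algorithm 1** Optimization with priority comparisons

> **Require:** the data of Theorem 2.3(b), a point $\xi_1\in P$, and an iteration count $I$
>
> 1. Set $\delta=1/(B\sqrt I)$, or $\delta=1$ if $B=0$.
> 2. For $t=1,\dots,I$:
>    - Sample $A=A_\lambda$ as in Lemma 3.1, using the coordinate laws at $\xi_t$.
>    - Set $H_t(\xi)=\alpha\ell_A(y(\xi))+L(\xi)$.
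>    - Let $\xi_{t+1}$ be the Euclidean projection of $\xi_t+\delta\nabla H_t$ onto $P$.
> 3. Choose $t\in[I]$ uniformly and return the rounding $Y$ of $\xi_t$.

*Proof of Theorem 2.3.* Part (a) follows from Lemma 3.1 and $g^+\le\ell_A$.

For (b), we may assume $B>0$, since otherwise $g$ and $L$ vanish. Fix $\xi^*\in P$. We use the gradient argument of Zinkevich (2003). Projection does not increase the distance to $\xi^*$, and $\|\nabla H_t\|^2\le B^2D$. Therefore
$$H_t(\xi^*)-H_t(\xi_t)\le\frac{\|\xi_t-\xi^*\|^2-\|\xi_{t+1}-\xi^*\|^2}{2\delta}+\frac{\delta B^2D}{2}.$$
On every trajectory these differences sum to at most $BD\sqrt I$. Also $H_t(\xi^*)\ge\alpha g^+(y(\xi^*))+L(\xi^*)$.

Condition on the history before iteration $t$. By Lemma 3.1, the expectation of $H_t(\xi_t)$ is at most the expected value of $g+K$ on the rounding of $\xi_t$. Averaging over histories and over $t$ proves (b). □

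## 4 The relaxation and two experts

### 4.1 Mass-preserving label rules

The relaxation $P$ consists of pairs $\xi=(y,Z)$, where $y\in[0,1]^N$ and $Z\in[0,1]^{N\times N}$ is symmetric. Write $\mu_v=\sum_jy_{vj}$. We impose three conditions:

- The vector $\mu$ lies in the matroid polytope.
- We have $Z-yy^\top\succeq0$ and $Z_{vi,vj}=y_{vj}\mathbf 1[i=j]$.
- For each $u\ne v$, some distribution of $(s_u,s_v)\in\{0,\dots,k\}^2$ has positive-label marginals $y_u,y_v$ and satisfies $\Pr(s_u=i,s_v=j)=Z_{ui,vj}$ for $i,j\in[k]$.

The last condition is a system of linear inequalities. For a fixed pair $u\ne v$, write $c_j=Z_{uj,vj}$ and $c=c_{uv}=\sum_jc_j$. The pair distribution gives

$$y_{uj}+y_{vj}\le1+c_j,\qquad\sum_{i,j}Z_{ui,vj}\ge\mu_u+\mu_v-1.\tag{6}$$

Define $L_r(\xi)=\sum_{\{u,v\}}w_{uv}\big((\mu_u+\mu_v)/r-c_{uv}\big)$. Every feasible labeling $s$ gives a point of $P$ with $g^+(y)=g(s)$ and $L_r=K_r(s)$.

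An *$\alpha$-rule* assigns to each $\xi\in P$ a random nonnegative matrix $X$, with rows $X_v\in\mathbb R^k$, satisfying the following conditions:

- **(R1)** On every outcome, $\sum_jX_{vj}=\mu_v$ for all $v$.
- **(R2)** $X$ dominates a vector that is $\alpha$-retaining at $y$ and has known coordinate laws.
- **(R3)** For $u\ne v$, we have $\mathbb E\langle X_u,X_v\rangle\le(1-\alpha)(\mu_u+\mu_v)/r+\alpha c_{uv}$.

**Proposition 4.1 (Support rounding).** *An $\alpha$-rule gives a random feasible labeling $Y$ with $\mathbb Eg(Y)\ge\mathbb EG(X)$ and $\mathbb EK_r(Y)\ge\alpha L_r(\xi)$.*

*Proof.* Condition on $X$. Independently for each $v$ with $\mu_v>0$, draw a label from $X_v/\mu_v$. Choose the support by swap rounding of $\mu$, independently of these labels. Swap rounding returns an independent set. Its expected value under any submodular function is at least that of independent inclusion with probabilities $\mu$ (Chekuri et al., 2010). Dummy elements reduce the matroid polytope to a base polytope for this purpose.

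For fixed labels, both $g$ and $K_r$ are submodular in the support. It thus suffices to analyze independent elements that receive label $j$ with probability $X_{vj}$. An edge then contributes $w_{uv}\big((\mu_u+\mu_v)/r-\langle X_u,X_v\rangle\big)$, so (R3) gives the graph bound.

Every submodular $h$ on $[k]$ satisfies $h(J)\le h(\varnothing)+\sum_{j\in J}h(j\mid\varnothing)$. Replacing the $k$ independent choices in one row by mutually exclusive choices therefore cannot lower expected coverage. Doing so row by row gives the bound $G(X)$. □

Our rules for $r=2$ use the tangent inequality

$$1-e^{-hz}\le z+\omega(h),\qquad\omega(h)=1-\frac{1+\ln h}{h}\qquad(h>0).\tag{7}$$

It holds because $1-e^{-hz}-z$ is maximized at $z=(\ln h)/h$.

### 4.2 A hyperplane rule

Let $k=r=2$. If every row equals $(1/2,1/2)$, independent labels cut only half of the edge weight. Condition (2) leaves room at such a row: the deterministic choice has retention $3/4$. We spend this room on correlation.

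Take vectors $z_{vj}$ with Gram matrix $Z$, and put $z_v=z_{v1}-z_{v2}$. Then $\|z_v\|^2=\mu_v$. Let $\zeta_v$ be the sign of the inner product of $z_v$ with a common standard Gaussian vector. Define

$$a_v=1-\tfrac23\mu_v,\qquad b_v=y_{v1}-y_{v2},\qquad\gamma_v=\tfrac35\mu_v^2\,\mathbf 1[\mu_v>\tfrac12],$$

$$X_{v1}=\frac{\mu_v+a_vb_v+\gamma_v\zeta_v}{2},\qquad X_{v2}=\frac{\mu_v-a_vb_v-\gamma_v\zeta_v}{2}.\tag{8}$$

**Proposition 4.2.** *For $k=r=2$, formula (8) is a $(1-1/e)$-rule.*

*Proof.* The row sums are $\mu_v$. Each $X_{vj}$ takes the values $a_vy_{vj}+\mu_v^2/3\pm\gamma_v/2$ with equal probabilities. These lie in $[0,\mu_v-\mu_v^2/30]\subseteq[0,1)$. Lemma A.1 verifies (2) for this law, so it remains to prove (R3).

Put $\sigma=(\mu_u+\mu_v)/2$ and $a=1-2\sigma/3$. We must show that

$$Q:=2\,\mathbb E\langle X_u,X_v\rangle=\mu_u\mu_v+a_ua_vb_ub_v+\gamma_u\gamma_v\,\mathbb E\zeta_u\zeta_v\le\frac{2\sigma}{e}+2\Big(1-\frac1e\Big)c.$$

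Let $b=|b_u+b_v|/2$. Then $a_ua_vb_ub_v\le a^2b^2$ and $b\le\sigma$. One label has $y_{uj}+y_{vj}=\sigma+b$, so (6) gives $b\le1-\sigma+c$. These two bounds on $b$ imply $b^2\le(1-\sigma)^2+c$. For $\sigma\ge1/2$, it follows that

$$a_ua_vb_ub_v\le a^2(1-\sigma)^2+\tfrac49c.\tag{9}$$

*Case 1: $\sigma\le1/2$.* Here $\gamma_u\gamma_v=0$, so $Q\le\sigma^2(1+a^2)$. The function $\sigma(1+a^2)$ increases on $[0,1/2]$ to $13/18<2/e$.

*Case 2: $\sigma>1/2$ and one mass is at most $1/2$.* Again $\gamma_u\gamma_v=0$. We also have $\sigma\le3/4$ and $\mu_u\mu_v\le\sigma-1/4$. By (9),
$$Q\le\sigma-\tfrac14+\tfrac49(1-\sigma)^2+\tfrac49c\le\tfrac{13}{18}\sigma+\tfrac49c.$$
The last inequality holds at $\sigma=1/2$ and $\sigma=3/4$, and hence between them by convexity.

*Case 3: both masses exceed $1/2$.* Put $h=\sqrt{\mu_u\mu_v}\le\sigma$. By (6), the vectors $z_u,z_v$ have correlation
$$\varrho=\frac{2c-\sum_{i,j}Z_{ui,vj}}{h}\le\frac{2c+1-2\sigma}{h}.$$
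Goemans and Williamson (1995) prove $\Pr(\zeta_u\ne\zeta_v)\ge0.878\,(1-\varrho)/2$. Hence $\mathbb E\zeta_u\zeta_v\le(1+7\varrho)/8$. Since $\gamma_u\gamma_v=9h^4/25$,
$$\mu_u\mu_v+\gamma_u\gamma_v\,\mathbb E\zeta_u\zeta_v\le h^2+\tfrac9{200}\big(h^4-7h^3(2\sigma-1)\big)+0.63c.$$
The derivative of the right side in $h$ is at least $2h-\frac{189}{200}h^2\ge0$ on $[0,1]$. We may therefore replace $h$ by $\sigma$. Adding (9) gives
$$Q\le Q_0+\big(0.63+\tfrac49\big)c,\qquad Q_0=\sigma^2+\tfrac9{200}\sigma^3(7-13\sigma)+a^2(1-\sigma)^2.$$
With $x=1-\sigma\in[0,1/2]$, expansion yields
$$
\begin{aligned}
1800(0.735\sigma-Q_0)&=9-234x+2617x^2-4445x^3+253x^4\\
&=(1-2x)(9-216x+2170x^2)+x^2(15-105x+253x^2).
\end{aligned}
$$
Both quadratics have negative discriminant, so $Q_0\le0.735\sigma$. Finally, $0.735<2/e$ and $0.63+4/9<2(1-1/e)$. □

## 5 More experts and stronger penalties

### 5.1 Water filling for three or more experts

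Let $r=2$ and $k\ge3$, and write $\phi(y)=1-e^{-y}$. Since $\phi(y)\le y$, there is a level $\theta_v\ge0$ such that

$$X_{vj}=\max\{\phi(y_{vj}),\theta_v\},\qquad\sum_jX_{vj}=\mu_v.\tag{10}$$

This deterministic rule satisfies (R1) and (R2) with $\alpha=1-1/e$. Its level obeys $\theta_v\le\mu_v/3$. Taking $h=2$ and $h=5/3$ in (7) gives

$$\phi(y)\le\tfrac16+\tfrac12y,\qquad\phi(y)\le\tfrac1{10}+\tfrac35y.\tag{11}$$

Call a coordinate *heavy* if it exceeds $2/5$. A heavy coordinate equals $\phi(y_{vj})$ with $y_{vj}>1/2$, so each row has at most one. Put $d_v=(\max_jX_{vj}-2/5)_+<1/4$.

**Lemma 5.1 (Row norm).** *Every row satisfies $\|X_v\|^2\le\mu_v/e+4d_v^2$.*

*Proof.* Drop the index $v$ and write $x$ for the row.

Suppose first that $\theta\le1/6$. Both $x$ and $y$ sum to $\mu$, so
$$\|x\|^2-\tfrac{11}{30}\mu=\sum_j\big(x_j^2-\tfrac16x_j-\tfrac15y_j\big).$$
A summand with $x_j\le1/6$ is nonpositive. If $1/6<x_j\le2/5$, then $x_j=\phi(y_j)$, and (11) bounds the summand by $(x_j-1/6)(x_j-2/5)\le0$. A heavy coordinate has $y_j=-\ln(3/5-d)\ge0.51+5d/3$. Its summand is at most $d^2+0.3d-0.008\le4d^2$. Since $11/30<1/e$, this case is complete.

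Now suppose that $\theta>1/6$, and let $x_1$ be a largest coordinate. If $d>0$, every other coordinate is at most $2/5-d/2$. Indeed, $\theta\le(1-x_1)/2$, while (11) gives $x_1+\phi(y_j)\le4/5$ for $j\ne1$. Consequently
$$\sum_j\big(x_j-\tfrac16\big)\big(x_j-\tfrac25\big)\le d\big(\tfrac7{30}+d\big)-\frac d2\Big(\mu-\frac25-d-\frac{k-1}6\Big).$$
This also holds when $d=0$. The left side equals $\|x\|^2-17\mu/30+k/15$. The resulting bound on $\|x\|^2$ decreases with $k$, because $d/12<1/15$. Substituting $k=3$ gives
$$\|x\|^2\le\big(\tfrac{17}{30}-\tfrac d2\big)\mu-\tfrac15+\tfrac35d+\tfrac32d^2.$$
The coefficient of $\mu$ exceeds $1/e$, and $\mu\le1$. Hence
$$\|x\|^2-\frac\mu e-4d^2\le\frac{11}{30}-\frac1e+\frac d{10}-\frac52d^2\le\frac{11}{30}-\frac1e+\frac1{1000}<0.\qquad\square$$

**Proposition 5.2.** *For $r=2$ and $k\ge3$, formula (10) is a $(1-1/e)$-rule.*

*Proof.* We prove the stronger edge bound

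$$\langle X_u,X_v\rangle\le\frac{\mu_u+\mu_v}{2e}+0.3c.\tag{12}$$

First suppose that, possibly after exchanging $u$ and $v$, the coordinate $X_{uj}$ is heavy, $d_u>1/15$, and $X_{vj}=\theta_v$. Then $y_{uj}>\ln(15/8)>0.62$. For $i\ne j$, (11) gives
$$\phi(y_{ui})\le0.1+0.6(\mu_u-0.62)\le\mu_u/3,$$
and hence $X_{ui}\le\mu_u/3$. Therefore
$$\langle X_u,X_v\rangle=\theta_v\mu_u+\sum_{i\ne j}X_{ui}(X_{vi}-\theta_v)\le\theta_v\mu_u+\frac{\mu_u}3(\mu_v-k\theta_v)\le\frac{\mu_u\mu_v}3.$$
This is at most $(\mu_u+\mu_v)/6$, which proves (12).

In all other cases, we show that

$$4d_u^2+4d_v^2\le\|X_u-X_v\|^2+0.6c.\tag{13}$$

Lemma 5.1 and the identity $2\langle X_u,X_v\rangle=\|X_u\|^2+\|X_v\|^2-\|X_u-X_v\|^2$ then give (12). By (6) and (11),

$$\phi(y_{uj})+\phi(y_{vj})\le0.8+0.6c_j.\tag{14}$$

If both rows are heavy at the same label $j$, then $4d_u^2+4d_v^2\le d_u+d_v\le0.6c_j$, as required.

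Otherwise we charge each heavy coordinate to its own label. Suppose $X_{uj}$ is heavy, and put $\Delta=X_{uj}-X_{vj}$. If $X_{vj}=\theta_v$, then $d_u\le1/15$, and so $\Delta\ge d_u+1/15\ge2d_u$. If $X_{vj}=\phi(y_{vj})$, then (14) gives $\Delta\ge2d_u-0.6c_j$. In either case,
$$\Delta^2\ge4d_u\Delta-4d_u^2\ge4d_u^2-0.6c_j.$$
Summing over the at most two heavy labels proves (13). □

This proof does not use the semidefinite constraint. For $r=2$ and $k\ge3$, the linear part of $P$ suffices.

### 5.2 Gaussian thresholds for general $r$

Let $k\ge r$, $t=t_r$ and $p=\Pr(\mathcal N>t)=3t/\sqrt r$. Draw a centered Gaussian vector with covariance $Z-yy^\top$, and scale its coordinates to unit variance. Replace any coordinate of variance zero by an independent standard normal. Call the result $W$, and define

$$U_{vj}=\frac{y_{vj}}4\,\mathbf 1[W_{vj}>t],\qquad X_{vj}=U_{vj}+\frac1k\Big(\mu_v-\sum_iU_{vi}\Big).\tag{15}$$

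**Proposition 5.3.** *For $k\ge r\ge2$, formula (15) is an $\alpha_r$-rule, where $\alpha_r=p/5$.*

*Proof.* Condition (R1) is immediate. We have $X\ge U$, and $U$ satisfies (2) with coefficient $p(1-e^{-1/4})\ge p/5$. This proves (R2). For (R3), expansion and $k\ge r$ give

$$\langle X_u,X_v\rangle\le\langle U_u,U_v\rangle+\frac{\mu_u\mu_v}k\le\langle U_u,U_v\rangle+\frac{\mu_u+\mu_v}{2r}.\tag{16}$$

Fix a label $j$. If $c_j\ge y_{uj}y_{vj}/2$, then $\mathbb EU_{uj}U_{vj}\le p\,y_{uj}y_{vj}/16\le\alpha_rc_j$.

Otherwise both variances are positive, and the correlation of $W_{uj}$ and $W_{vj}$ is at most $-\epsilon$, where $\epsilon=\sqrt{y_{uj}y_{vj}}/2$. Conditional on any value of $W_{uj}$ above $t$, the variable $W_{vj}$ has mean at most $-\epsilon t$ and variance at most one. It therefore exceeds $t$ with probability at most
$$\Pr\big(\mathcal N>(1+\epsilon)t\big)\le pe^{-\epsilon t^2}.$$
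Using $\epsilon e^{-\epsilon t^2}\le1/(et^2)$, $4\epsilon\le y_{uj}+y_{vj}$ and $9<4e$, we obtain
$$\mathbb EU_{uj}U_{vj}\le\frac{4\epsilon^2p^2e^{-\epsilon t^2}}{16}\le\frac{p^2(y_{uj}+y_{vj})}{16et^2}\le\frac{y_{uj}+y_{vj}}{4r}.$$
Summing over $j$ and applying (16) gives $\mathbb E\langle X_u,X_v\rangle\le\frac34(\mu_u+\mu_v)/r+\alpha_rc$. Since $\alpha_r\le1/10$, (R3) follows. □

## 6 Finite implementation and oracle complexity

*Proof of Theorem 2.1 and the algorithmic part of Theorem 2.2.* Delete the loops of the matroid. An edge from a remaining element to a loop contributes a nonnegative linear term, which we absorb into $g$. Every singleton labeling is now feasible, so
$$g(\{(v,j)\})+\frac1r\sum_uw_{uv}\le\mathrm{OPT}.$$

Choose the appropriate $\alpha$-rule from Proposition 4.2, 5.2 or 5.3. By Proposition 4.1 and monotonicity of $G$, Theorem 2.3(b) applies with $K=K_r$ and $L=\alpha L_r$. Here $D\le2(nk)^2$ and $B\le(r+1)\mathrm{OPT}$. Compare with an optimal labeling and take $I=\lceil(2(r+1)D/\tau)^2\rceil$. In exact arithmetic,
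$$\mathbb Ef_r(Y)\ge(\alpha-\tau/2)\,\mathrm{OPT}.$$

It remains to account for precision. The set $P$ has a polynomial-time separation oracle. Consider the moments of the labeling in which elements independently receive each positive label with probability $1/(2nk)$. This point is the center of a ball of inverse-polynomial radius in $P$, relative to its affine hull. The ellipsoid method therefore returns a rational point of $P$ within distance $\epsilon$ of any required projection, in time polynomial in the input size and $\log(1/\epsilon)$ (Grötschel et al., 1988). This adds $O(\epsilon\sqrt D/\delta)$ to each inequality in the gradient argument.

Polynomially many random bits and digits suffice to sample each set $A$ and the final labeling within total variation $\epsilon$ of their ideal laws. The support is rounded from the exact rational vector $\mu$, so every output is feasible. Every labeling has $|f_r|=O(nr)\mathrm{OPT}$. An inverse-polynomial $\epsilon$ thus makes the total additional loss at most $\tau\,\mathrm{OPT}/2$.

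The algorithm makes $O(Ink)=O(r^2n^5k^5/\tau^2)$ value queries to $g$, and polynomially many independence queries. Finally, $t_r\to\infty$ and $\ln\Pr(\mathcal N>t)=-(1+o(1))t^2/2$. Hence $t_r=(1+o(1))\sqrt{\ln r}$, which gives the stated asymptotics. □

These resource bounds are considerably larger than the $O(nk\rho)$ value queries of Anonymous (2026) at rank $\rho$ and fixed accuracy.

## 7 Conclusion

With at least two experts and an explicit conflict graph, coverage-plus-cut allocation under a matroid has the same approximation threshold as coverage alone. A condition on individual coordinate laws determines sufficient room for correlated label choices, and the resulting rules preserve the support marginals. For stronger penalties and $k\ge r$, the threshold has order $\sqrt{\log r/r}$ under UGC. Its exact value for $r\ge3$ remains open, as does attaining $1-1/e$ at $r=2$ with nearly linear query complexity.

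## REPRODUCIBILITY STATEMENT

The main text and appendices contain all proofs, apart from the cited results. The numerical steps are evaluations of elementary functions at the displayed arguments. No experiments or code are used.

## AI USE STATEMENT

An AI system developed the proofs and wrote this manuscript. The proofs have not been machine-checked.

## A Retention of the two-expert rule

**Lemma A.1.** *Let $0<y\le\mu\le1$, $a=1-2\mu/3$ and $\gamma=\frac35\mu^2\,\mathbf 1[\mu>1/2]$. If $X=ay+\mu^2/3\pm\gamma/2$ with equal probabilities, then $\mathbb E(1-X)^{1/y}\le1/e$.*

*Proof.* Substituting $z=ay$ in (7) shows that

$$(1-ay-o)_+^{1/y}\le e^{-ah}\qquad\text{whenever }o\ge\omega(h).\tag{17}$$

Suppose $\mu\le1/2$, and put $p=1-a\le1/3$. Then
$$\omega(1/a)=p+(1-p)\ln(1-p)=\sum_{i\ge2}\frac{p^i}{i(i-1)}\le\frac{p^2}{2(1-p)}\le\frac34p^2=\frac{\mu^2}3.$$
Thus (17) with $h=1/a$ proves the claim.

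For $\mu>1/2$, fix $y\in(0,1]$ and define
$$\Psi(\mu,\nu)=\Big(1-\big(1-\tfrac23\mu\big)y-\tfrac1{30}\nu\Big)_+^{1/y}+\Big(1-\big(1-\tfrac23\mu\big)y-\tfrac{19}{30}\nu\Big)_+^{1/y}.$$
We need $\Psi(\mu,\mu^2)\le2/e$. The function $\Psi$ is convex because $1/y\ge1$.

On $[1/2,1]$, the parabola $\nu=\mu^2$ lies below its chord and above its tangents at $1/2$, $3/4$ and $1$. It is therefore contained in the quadrilateral whose vertices are listed below. The last three columns are rounded upward.

| $(\mu,\nu)$ | $a$ | $h_-$ | $h_+$ | $\omega(h_-)$ | $\omega(h_+)$ | $e^{-ah_-}+e^{-ah_+}$ |
|---|---|---|---|---|---|---|
| $(1/2,1/4)$ | $2/3$ | 1.14 | 2 | 0.0079 | 0.1535 | 0.7313 |
| $(5/8,3/8)$ | $7/12$ | 1.18 | 2.52 | 0.0123 | 0.2365 | 0.7324 |
| $(7/8,3/4)$ | $5/12$ | 1.26 | 4.8 | 0.0230 | 0.4649 | 0.7269 |
| $(1,1)$ | $1/3$ | 1.2 | 8.4 | 0.0148 | 0.6276 | 0.7312 |

Each row satisfies $\omega(h_-)\le\nu/30$ and $\omega(h_+)\le19\nu/30$. By (17), the last column bounds $\Psi$ at that vertex for every $y$. All four bounds are below $0.7357<2/e$, and convexity completes the proof. □

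## B Hardness for stronger penalties

Put $q=\lceil\ln r\rceil+2$. The hypothesis $5\sqrt{q/r}<1$ gives $3\le q\le r\le k$.

**Unique games.** An instance is a bipartite graph with sides $\mathcal U,\mathcal V$ and a bijection $\pi_{uv}:[R]\to[R]$ on each edge. An assignment $\ell$ satisfies $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. UGC (Khot, 2002) states that for every $\delta>0$ there is an $R$ for which distinguishing value at least $1-\delta$ from value at most $\delta$ is NP-hard. In the second case $R\ge1/\delta$. A proof of UGC has been announced (OpenAI, 2026); we keep it as an explicit assumption.

**The noise bound.** Draw $x\in[q]^R$ uniformly. Draw each $x_i'$ independently and uniformly from $[q]\setminus\{x_i\}$. Let $\Gamma(m)$ be the probability that two standard normals of correlation $-1/(q-1)$ both lie in the upper tail of measure $m$.

We use the following case of Dinur et al. (2009, Theorem 3.1). For every $\epsilon>0$, there are $d$ and $\eta>0$, independent of $R$, with the following property. If $F:[q]^R\to[0,1]$ has mean $m$ and all its degree-$d$ influences are below $\eta$, then

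$$\mathbb EF(x)F(x')\ge\Gamma(m)-\epsilon.\tag{18}$$

The degree-$d$ influence of $i$ is the squared Fourier mass on terms of degree at most $d$ that involve $i$. It is convex in $F$ and at most one, and these influences sum to at most $d$.

Write $\varrho=1/(q-1)$. The ratio of the joint normal density to the product density is
$$\frac1{\sqrt{1-\varrho^2}}\exp\left(-\frac{2\varrho ab+\varrho^2(a^2+b^2)}{2(1-\varrho^2)}\right).$$
For $|a|,|b|\le\sqrt{2\ln r}$, this ratio is at least $\exp(-2\ln r/(q-2))\ge e^{-2}$. Also $\Pr(|\mathcal N|>\sqrt{2\ln r})\le1/r$. Hence

$$\Gamma(m)\ge e^{-2}(m-1/r)_+^2.\tag{19}$$

*Proof of the hardness in Theorem 2.2.* The elements are $\mathcal V\times[q]^R$. Draw $u\in\mathcal U$ in proportion to its degree, two independent random neighbors $v,v'$, and strings $x,x'$ as above. This produces the pair
$$(v,x\circ\pi_{uv}),\qquad(v',x'\circ\pi_{uv'}).$$
Both members have the same law $\nu$. They coincide with probability at most $(q-1)^{-R}$.

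Let $\beta$ be a rational number sufficiently close to $\sqrt{qr}$. Give each unordered pair of distinct elements a conflict weight equal to $\beta$ times its probability. Let $g$ be linear, with reward $\nu(z)$ for assigning element $z$ any label in $[q]$, and reward zero for other labels.

*Completeness.* Suppose $\ell$ satisfies a $1-\delta$ fraction of the edges. Assign $(v,z)$ the label $z_{\ell(v)}$. Then $g=1$. If both sampled edges are satisfied, the two labels are $x_{\ell(u)}\ne x'_{\ell(u)}$. Thus $\mathrm{OPT}\ge1-2\delta\beta$.

*Soundness.* Suppose the game has value at most $\delta$, and fix a labeling $s$. For $j\le q$, let $F_{uj}(x)$ be the probability, over a random neighbor $v$ of $u$, that $(v,x\circ\pi_{uv})$ has label $j$. Let $m_{uj}$ be its mean. Call $u$ exceptional if some $F_{uj}$ has a degree-$d$ influence of at least $\eta$.

Assign each exceptional $u$ such an influential coordinate. For each $v$, list the coordinates with degree-$d$ influence at least $\eta/2$ on one of its $q$ label indicators. The list has at most $2qd/\eta$ entries. By convexity, at least an $\eta/2$ fraction of the neighbors of an exceptional $u$ list the matching coordinate. Choosing uniformly from the lists shows that
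$$\delta\ge\Pr(u\text{ is exceptional})\cdot\frac{\eta^2}{4qd}.$$
For small enough $\delta$, the exceptional probability is therefore at most $\epsilon$.

The selection rewards total at most $2\beta/r$. The sampled pair has label $j$ at both ends with probability $\mathbb E_u\mathbb EF_{uj}(x)F_{uj}(x')$. By (18), this is at least $\mathbb E_u\Gamma(m_{uj})-2\epsilon$. Consequently
$$f_r(s)\le\frac{2\beta}r+\sum_{j=1}^q\mathbb E_u\big[m_{uj}-\beta\,\Gamma(m_{uj})\big]+\beta\big(2q\epsilon+(q-1)^{-R}\big).$$
By (19), each bracket is at most $1/r+e^2/(4\beta)$. At $\beta=\sqrt{qr}$,
$$\frac{2\beta}r+\frac qr+\frac{qe^2}{4\beta}\le\Big(3+\frac{e^2}4\Big)\sqrt{\frac qr}<4.85\sqrt{\frac qr}.$$
Choose $\epsilon$ and then $\delta$ sufficiently small. The optimum is then at most $4.9\sqrt{q/r}$ in the soundness case and at least $0.99$ in the completeness case. A coefficient of $5\sqrt{q/r}$ would distinguish the two. □
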